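# Learning Monotone Rules on Partial Orders: Optimal Queries, Mistakes and Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision rule is often known to be monotone in a partial order on $n$ cases. If the order admits $N$ monotone binary rules, then $\Theta(\log N)$ label queries are necessary and sufficient to identify the rule (Linial and Saks, 1985). The algorithm behind this bound counts monotone rules, which is #P-hard. Efficient versions have been known for special orders, while the efficient guarantees for general orders lose a factor of up to $\log n$.

We remove this loss. We propose the Chain-Perturbed Leader (CPL), which replaces counting by minimum cuts with random weights. On every partial order, CPL identifies the rule in randomized polynomial time with at most $8\log_2N$ queries. The bound becomes $(1+o(1))\log_2N$ when the width is $o(\log N)$. CPL also solves noise-free online isotonic regression on every partial order with optimal total loss $\Theta(\log N)$. For arbitrary sequences of points and labels, it attains the minimax regret under absolute loss and under squared loss, up to universal constants.

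## 1 Introduction

Practitioners often know the direction of a decision rule before they know its boundary. An applicant who is needier on every indicator than an eligible applicant is also eligible. Two records that agree more closely on every field than a matching pair also match (Tao, 2018). The cases form a partial order, and the positive cases form an upward closed set, or *upset*. We refer to the task of learning such a rule from labels as Monotone Rule Learning (MRL).

Let $N$ be the number of upsets. Linial and Saks (1985a,b) proved that $O(\log N)$ label queries always suffice, which matches the information bound. Their strategy picks each query by counting the upsets that remain. Faigle et al. (1986) took up the problem of attaining this bound efficiently. They solved it for interval and series-parallel orders and gave evidence that the general case might be hard. The online version meets the same obstacle, since the halving algorithm also counts upsets. To our knowledge, both versions have remained open for general orders.

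**A toy example**: Suppose there are two indicators with $m$ levels each, so the cases form an $m\times m$ grid. A general efficient method partitions the order into chains and runs a separate binary search on each chain. Here it spends about $m\log_2m$ queries, although $N=\binom{2m}{m}<4^m$. The waste arises because the boundary in one column says a great deal about the boundary in the next. On a grid, one can exploit this by walking along the boundary with $2m-1$ queries. A general order offers no such walk.

**Proposed methods**: We keep the chain partition and attach an independent Gumbel variable to every possible boundary position on every chain. One minimum cut finds the consistent upset with the largest total. We call this upset the Chain-Perturbed Leader (CPL). Its distribution need not be close to uniform. Nevertheless, its boundary on any one chain obeys the inequality that drives the analysis of exact counting, with $\ln N$ replaced by at most $4\ln N$. CPL-Search uses this distribution to guide the search on each chain.

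**Extending to online isotonic regression**: Kotłowski, Koolen and Malek (2016, 2017) studied sequential prediction of real labels on a total order and raised the extension to partial orders. We give two forecasters, CPL-Abs and CPL-Sq. The first settles the noise-free case on every order, up to a constant. Together they also attain the minimax regret when the adversary may choose any points, with repetitions, and any labels.

**Summary of contributions**: Section 3 defines MRL and records the lower bounds. Section 4 introduces CPL and proves the query bound. Section 5 gives the online results, including a formula for the minimax squared-loss regret on every order and at every horizon. Section 6 evaluates the bounds on two examples. All proofs are in Appendix A.

## 2 Related literature

**Searching partial orders**: Efficient $O(\log N)$ strategies are known for special classes, including interval and series-parallel orders (Faigle et al., 1986) and two-dimensional orders (Steiner, 1987). For a general order of width $w$, chainwise binary search and the random probing of Tao (2018) guarantee $O(w\log(1+n/w))$ queries. This can exceed $\log N$ by a factor of order $\log n$. Our bound is optimal up to a constant on each individual order.

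**Counting upsets**: Computing $N$ is #P-complete (Provan and Ball, 1983). Approximating it is equivalent to approximately counting independent sets in bipartite graphs (Dyer et al., 2004). Dubhashi et al. (1993) relate the generation of balanced queries to approximate counting. Our algorithms require neither task.

**Random perturbations**: Gumbel perturbations of single coordinates appear in Papandreou and Yuille (2011). Hazan and Jaakkola (2012) show that the expected maximum bounds the log-partition function from above. Hazan, Maji and Jaakkola (2013) show that this bound is self-reducible and use it for rejection sampling. Barvinok and Samorodnitsky (2007) estimate the logarithm of a count by optimizing random weights. Lemmas 4.2 and 4.3 adapt these ideas. The new point is that, in the coordinates given by a minimum chain partition, the optimization is a minimum cut and its whole error is affordable for learning.

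**Online isotonic regression**: On a chain of $n$ points, each presented once, Kotłowski et al. (2016) obtain squared-loss regret $O(n^{1/3}\log^{2/3}n)$, and loss $\frac14\log_2(n+1)$ in the noise-free case. The general bounds of Rakhlin and Sridharan (2014) and Gaillard and Gerchinovitz (2015) do not provide efficient algorithms for partial orders.

## 3 Preliminaries: MRL

Let $P$ be an explicitly given partial order with $n\ge1$ elements. A set $U\subseteq P$ is an upset if $x\in U$ and $x\le x'$ imply $x'\in U$. Write $N=N(P)$ for the number of upsets. The *width* $w$ is the largest size of an antichain.

Taking minimal elements gives a bijection from upsets to antichains. Hence passing to a suborder cannot increase $N$, and

$$w\le\log_2N. \tag{1}$$

**Query MRL**: An upset is hidden. The learner asks whether chosen elements belong to it and must output the upset. The answers may be chosen adaptively, provided they remain consistent with some upset.

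**Online MRL**: In round $t=1,\dots,T$, an adversary picks $x_t\in P$. The learner predicts $\hat y_t\in[0,1]$ and then sees $y_t\in[0,1]$. Points may be repeated or omitted. Regret is the learner's total loss minus that of the best isotonic (order-preserving) function $f:P\to[0,1]$. The sequence is *noise-free* if $y_t=f(x_t)$ for all $t$ and some isotonic $f$.

The benchmarks below follow from standard arguments and the theorem of Linial and Saks.

**Lemma 3.1 (Benchmarks).** *Let $d=\lceil\log_6N\rceil$. The following bounds hold in the worst case for every randomized learner, whatever its running time.*

1. *If it identifies each upset within $B$ queries with probability at least $1/2$, then $B\ge\log_2N-1$.*
2. *On noise-free sequences, its expected absolute loss is at least $\min(T,d)/2$ and its expected squared loss is at least $\min(T,d)/4$.*
3. *On arbitrary sequences, its expected absolute-loss regret is at least $\frac14\min(T,\sqrt{dT})$.*

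We describe the algorithms with exact real arithmetic. Remark A.2 shows that finite precision suffices.

## 4 CPL

### 4.1 Definition and basic properties

By Dilworth's theorem, $P$ can be partitioned into $w$ chains $C_1,\dots,C_w$. Bipartite matching finds such a partition. An upset $U$ contains exactly the $k_j(U):=|U\cap C_j|$ largest elements of $C_j$. The *positions* $k_1(U),\dots,k_w(U)$ therefore determine $U$.

Let $G_{j,k}$, for $1\le j\le w$ and $0\le k\le|C_j|$, be independent Gumbel variables with mean zero. That is, $\mathbb P(G_{j,k}\le s)=\exp(-e^{-s-\gamma})$, where $\gamma$ is Euler's constant. Put

$$Z(U)=\sum_{j=1}^wG_{j,k_j(U)}.$$

**Definition 4.1 (Chain-Perturbed Leader).** *A cost is a function $L$ from upsets to $\mathbb R\cup\{+\infty\}$ that is finite somewhere. Its leader and its potential are*

$$U_L=\arg\max_U\{Z(U)-L(U)\},\qquad \Phi(L)=\mathbb E\max_U\{Z(U)-L(U)\}.$$

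*We write $W=\Phi(0)$.*

The leader is almost surely unique. To compute it, give the $k$-th largest element of $C_j$ the weight $G_{j,k}-G_{j,k-1}$. Then $Z(U)$ is a constant plus the total weight of $U$. Every cost we use also has this form, apart from hard constraints that force some elements into or out of $U$. Sampling $U_L$ is thus a maximum-weight closure problem, which takes one minimum cut (Picard, 1976).

**Lemma 4.2 (One-chain inequality).** *Let $L$ and $L'$ be costs with $L'(U)=L(U)+\ell(k_j(U))$ for some chain $j$ and some function $\ell$ with values in $\mathbb R\cup\{+\infty\}$. Let $q_k=\mathbb P(k_j(U_L)=k)$. Then*

$$\Phi(L')-\Phi(L)\le\ln\sum_kq_ke^{-\ell(k)}.$$

For exact counting, the potential would be $\ln\sum_Ue^{-L(U)}$ and the corresponding relation would be an equality. Learning needs only this one direction. The restriction to one chain is harmless, because the label of an element depends only on the position on its own chain.

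**Lemma 4.3 (Initial potential).** *For every $\varepsilon>0$,*

$$\ln N\le W\le(1+\varepsilon)\big(\ln N+w\ln(1+1/\varepsilon)\big).$$

*In particular, $W\le4\ln N$. Moreover, $O(n^2/\delta)$ minimum cuts give a positive estimate $\hat W$ that lies in $[W/2,2W]$ with probability at least $1-\delta$.*

As an estimate of $N$, the number $e^W$ may be wrong by a factor exponential in $w$. A learner pays only for the logarithm of this error, and (1) absorbs that cost.

### 4.2 Identification with CPL-Search

Fix $\delta\in(0,1)$ and let $m_j=|C_j|+1$. CPL-Search handles the chains in order. At stage $j$ it does the following.

1. Let $L_{j-1}$ be zero on the upsets having the positions already found on $C_1,\dots,C_{j-1}$, and $+\infty$ elsewhere.
2. Draw $\lceil8m_j\ln(2n/\delta)\rceil$ independent copies of $U_{L_{j-1}}$. Let $\bar q_k$ be the fraction with position $k$ on $C_j$, and set $\hat q_k=\frac12(\bar q_k+1/m_j)$.
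3. Find the true position on $C_j$ by weighted binary search with weights $\hat q$ (Gilbert and Moore, 1959).

**Theorem 4.4.** *CPL-Search always outputs the hidden upset. It runs in polynomial time and uses $O(n\log(2n/\delta))$ minimum cuts. With probability at least $1-\delta$, its number of queries $Q$ satisfies, for all $\varepsilon>0$,*

$$Q\le(1+\varepsilon)\log_2N+w\big[4+(1+\varepsilon)\log_2(1+1/\varepsilon)\big].$$

*In particular, $Q\le8\log_2N$. Along any sequence of orders with $w=o(\log N)$, we have $Q\le(1+o(1))\log_2N$.*

The proof matches each stage's cost with a fall in potential. A position of probability $q$ costs about $\log_2(1/q)$ queries to find. By Lemma 4.2, finding it lowers the potential by at least $\ln(1/q)$. The potential starts at $W$ and ends at zero.

**Remark 4.5.** An additive term of order $w$ is necessary. If $P$ consists of $w$ mutually incomparable two-element chains, then $N=3^w$. An adversary can force two queries on each chain, and $2w>\log_2N+0.4w$.

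**Remark 4.6.** Linial and Saks state their problem as a search for a key among distinct numbers stored in an order-preserving way. Theorem 4.4 covers this version. The cells whose numbers exceed the key form an upset $U$. If the key is stored at $x$, then $U\cup\{x\}$ is also an upset, so any procedure that identifies $U$ inspects $x$.

## 5 CPL-Abs and CPL-Sq

### 5.1 CPL-Abs

We reduce real labels to binary labels by thresholding. For $\theta\in[0,1)$ and $\eta\in(0,\infty]$, let

$$L_t^\theta(U)=\eta\sum_{s\le t}\big|\mathbb 1\{x_s\in U\}-\mathbb 1\{y_s>\theta\}\big|,$$

with $\infty\cdot0=0$. In round $t$, one draw consists of a uniform $\theta$, a fresh leader for $L^\theta_{t-1}$, and the indicator that this leader contains $x_t$. CPL-Abs predicts the average of $t^4$ independent draws.

**Theorem 5.1.** *CPL-Abs runs in time polynomial in $n$ and $T$.*

1. *With $\eta=\infty$, its expected absolute loss on noise-free sequences is at most $4\ln N+1$. The same bound holds for squared loss.*
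2. *With $\eta=(8\hat W/T)^{1/2}$, where $\hat W$ comes from Lemma 4.3 with $\delta=1/T$, its expected absolute-loss regret on arbitrary sequences is at most $\frac32\sqrt{T\ln N}+2$.*

Loss and regret never exceed $T$, so both parts match Lemma 3.1 up to constants. The noise-free lower bound uses distinct points. Part 1 is therefore also optimal in the protocol of Kotłowski et al. (2016), where each point appears exactly once.

### 5.2 CPL-Sq

Under squared loss the thresholds must be handled jointly. Let $\mathcal F_K$ be the set of isotonic maps $P\to\{0,\dots,K\}$, and let $N_K=|\mathcal F_K|$. This number is the order polynomial of $P$ evaluated at $K+1$. Define

$$\rho_T(P)=\min\Big\{T,\ \min_{K\ge1}\Big(\ln N_K+\frac T{K^2}\Big)\Big\}.$$

Order the set $P_K=P\times\{1,\dots,K\}$ by declaring $(x,k)\le(x',k')$ when $x\le x'$ and $k\ge k'$. The map $f\mapsto\{(x,k):f(x)\ge k\}$ identifies $\mathcal F_K$ with the upsets of $P_K$. We apply CPL to $P_K$ with the cost

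$$L_t(f)=\frac1{200}\sum_{s\le t}\big(f(x_s)/K-y_s\big)^2.$$

Telescoping over levels writes this cost as a constant plus a sum of element weights, so a leader again takes one minimum cut.

Let $W_K$ be the initial potential for $P_K$. CPL-Sq estimates $W_K$ for each $K\le\lceil\sqrt T\rceil$, using Lemma 4.3 with $\delta=1/T^2$. It selects the $K$ that minimizes $\hat W_K+T/K^2$. In round $t$ it predicts the average of $f(x_t)/K$ over $t^4$ independent leaders $f$ for $L_{t-1}$.

**Theorem 5.2.** *There are universal constants $c,C>0$ such that the following holds for every $P$ and $T$. Every learner has worst-case expected squared-loss regret at least $c\rho_T(P)$. CPL-Sq runs in time polynomial in $n$ and $T$ and has expected regret at most $C\rho_T(P)$.*

Lemma 4.2 does not suffice here, because $f(x)$ depends on many chains of $P_K$. We show instead that the instability of the leader is controlled by the variance of its value at $x$. Averaging gains exactly this variance under squared loss.

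The lower bound queries the point of largest posterior variance, and may query it repeatedly. We make no optimality claim for CPL-Sq when each point must appear exactly once.

## 6 Examples

**Chain**: Here $N_K=\binom{n+K}{K}$. For $T=n\ge2$, Theorem 5.2 gives regret $\Theta(n^{1/3}\log^{2/3}n)$. Thus the rate in the upper bound of Kotłowski et al. (2016) is the minimax rate once points may repeat.

**Grid**: On the $m\times m$ grid, every chain has fewer than $2m$ elements. Hence every chain partition has $\sum_j\log_2(|C_j|+1)=\Omega(m\log m)$. CPL needs only $O(m)$ queries and has noise-free loss $O(m)$.

For $K\le m$, we have $N_K\le N^K\le4^{mK}$. Conversely, assign the levels $1,\dots,K$ to the $K$ middle antidiagonals, from lowest to highest. This gives an antichain of $P_K$ with at least $Km/2$ elements. So $\ln N_K=\Theta(Km)$, and the minimax squared-loss regret is $\Theta(m^{2/3}T^{1/3})$ for $m\le T\le m^4$.

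## 7 Further literature and conclusion

**Sorting under partial information**: Fredman (1976) used weighted binary searches, with weights from exact counts, to come within $2n$ comparisons of the information bound for sorting. The stages of CPL-Search follow his scheme. Kahn and Kim (1995) attained the sorting bound up to a constant in polynomial time by means of graph entropy. Cardinal et al. (2013) obtained leading constant $1+\varepsilon$ with an additive linear term. Theorem 4.4 is a counterpart of these results for searching.

**Following the perturbed leader**: Our forecasters belong to the family of Kalai and Vempala (2005), and we analyze them through the expected maximum, as in Abernethy et al. (2014). The noise is placed on chain positions, which ties its expected maximum to $\ln N$.

**Conclusion**: On every finite partial order, minimum cuts suffice to attain the optimal query complexity, noise-free loss and regret up to universal constants. The algorithms are randomized. Whether a deterministic polynomial-time algorithm can use $O(\log N)$ queries is left open.

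## References

- Abernethy, J., Lee, C., Sinha, A., and Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.
- Barvinok, A., and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Cardinal, J., Fiorini, S., Joret, G., Jungers, R., and Munro, J. I. (2013). Sorting under partial information (without the ellipsoid algorithm). *Combinatorica*.
- Daykin, D. E. (1977). A lattice is distributive iff $|A||B|\le|A\vee B||A\wedge B|$. *Nanta Math.*
- Dubhashi, D., Mehlhorn, K., Ranjan, D., and Thiel, C. (1993). Searching, sorting and randomised algorithms for central elements and ideal counting in posets. *FSTTCS*.
- Dyer, M., Goldberg, L. A., Greenhill, C., and Jerrum, M. (2004). The relative complexity of approximate counting problems. *Algorithmica*.
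- Faigle, U., Lovász, L., Schrader, R., and Turán, Gy. (1986). Searching in trees, series-parallel and interval orders. *SIAM J. Comput.*
- Fredman, M. (1976). How good is the information theory bound in sorting? *Theoret. Comput. Sci.*
- Gaillard, P., and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- Gilbert, E., and Moore, E. (1959). Variable-length binary encodings. *Bell System Tech. J.*
- Hazan, T., and Jaakkola, T. (2012). On the partition function and random maximum a-posteriori perturbations. *ICML*.
- Hazan, T., Maji, S., and Jaakkola, T. (2013). On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. *NIPS*.
- Kahn, J., and Kim, J. H. (1995). Entropy and sorting. *J. Comput. System Sci.*
- Kalai, A., and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.*
- Kotłowski, W., Koolen, W. M., and Malek, A. (2016). Online isotonic regression. *COLT*. arXiv:1603.04190.
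- Kotłowski, W., Koolen, W. M., and Malek, A. (2017). Random permutation online isotonic regression. *NIPS*.
- Linial, N., and Saks, M. (1985a). Searching ordered structures. *J. Algorithms*.
- Linial, N., and Saks, M. (1985b). Every poset has a central element. *J. Combin. Theory Ser. A*.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Papandreou, G., and Yuille, A. (2011). Perturb-and-MAP random fields. *ICCV*.
- Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Sci.*
- Rakhlin, A., and Sridharan, K. (2014). Online non-parametric regression. *COLT*.
- Steiner, G. (1987). Searching in 2-dimensional partial orders. *J. Algorithms*.
- Tao, Y. (2018). Entity matching with active monotone classification. *PODS*.

## A Mathematical appendix

Besides Dilworth's theorem and the closure algorithm, we use three known facts.

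- **Gumbel maxima.** Let the $G_k$ be independent mean-zero Gumbel variables, and let $b_k\in[-\infty,\infty)$ be finitely many numbers, not all $-\infty$. Then $\max_k(b_k+G_k)$ is distributed as $\ln\sum_ke^{b_k}$ plus one such variable. The maximizer is $k$ with probability proportional to $e^{b_k}$. The difference of two independent such variables has distribution function $\sigma(u)=1/(1+e^{-u})$.
- **Central elements** (Linial and Saks, 1985b). Every nonempty finite order has an element contained in a fraction between $\delta_0$ and $1-\delta_0$ of its upsets, where $\delta_0=(3-\log_25)/4>1/6$.
- **Daykin's inequality** (Daykin, 1977). For families $\mathcal A,\mathcal B$ of subsets of a finite set, $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$. Here $\vee$ and $\wedge$ denote the families of pairwise unions and intersections.

**Proof for Lemma 3.1.**

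For part 1, fix the learner's random bits. It can then identify at most $2^B$ upsets within $B$ queries. Averaging over the bits gives $2^B\ge N/2$.

For part 2, we build a mistake tree in the sense of Littlestone (1988). Any consistent set of binary labels forces an upset $V$ to be positive and a downward closed set $D$ to be negative. The consistent upsets are exactly the sets $V\cup X$, where $X$ is an upset of the suborder $P\setminus(V\cup D)$.

While at least two upsets remain, this suborder has a central element, and either label for it retains at least one sixth of them. We can therefore choose $d$ distinct points adaptively so that every sequence of labels is consistent. Give these points fair coin labels, and label any later points consistently. Each of the first $\min(T,d)$ rounds has expected absolute loss $1/2$ and expected squared loss at least $1/4$.

Part 3 follows from part 2 when $T\le d$. Otherwise we use the block argument of Ben-David et al. (2009). Present each of the $d$ points $b=\lfloor T/d\rfloor$ times with fair coin labels, and descend the tree according to the majority label. Fill the remaining rounds with fair coin labels.

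The learner's expected loss is $T/2$. By Khintchine's inequality, an upset agreeing with all the majorities has expected loss at most $T/2-d\sqrt{b/8}$. Since $b\ge T/(2d)$, the expected regret is at least $\sqrt{dT}/4$. ∎

**Proof for Lemma 4.2.**

Condition on the Gumbel variables of all chains other than $C_j$. This fixes the numbers

$$b_k=\max_{U:\,k_j(U)=k}\Big\{\sum_{i\ne j}G_{i,k_i(U)}-L(U)\Big\}.$$

The maxima that define $\Phi(L)$ and $\Phi(L')$ are $\max_k(b_k+G_{j,k})$ and $\max_k(b_k-\ell(k)+G_{j,k})$. Their conditional expectations are $\ln\sum_ke^{b_k}$ and $\ln\sum_ke^{b_k-\ell(k)}$.

Let $\pi_k=e^{b_k}/\sum_ie^{b_i}$. This is the conditional probability that $k_j(U_L)=k$, so $\mathbb E\pi_k=q_k$. Jensen's inequality gives

$$\Phi(L')-\Phi(L)=\mathbb E\ln\sum_k\pi_ke^{-\ell(k)}\le\ln\sum_kq_ke^{-\ell(k)}.\qquad∎$$

**Proof for Lemma 4.3.**

*Lower bound.* Fix an upset $U$. Let $L_j$ be zero on the upsets sharing its first $j$ positions, and $+\infty$ elsewhere. Let $q^{(j)}$ be the distribution of $k_j(U_{L_{j-1}})$. Apply Lemma 4.2 with $\ell$ equal to zero at $k_j(U)$ and $+\infty$ elsewhere. This gives

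$$\Phi(L_j)-\Phi(L_{j-1})\le\ln q^{(j)}_{k_j(U)}.$$

We have $\Phi(L_0)=W$ and $\Phi(L_w)=\mathbb EZ(U)=0$. Summing over $j$ yields

$$\prod_{j=1}^wq^{(j)}_{k_j(U)}\ge e^{-W}. \tag{2}$$

Each $q^{(j)}$ depends only on the first $j-1$ positions. The left side of (2) is therefore the probability of $U$ under one fixed sequential sampling procedure. Summing over $U$ gives $1\ge Ne^{-W}$.

*Upper bound.* For $\lambda\in(0,1)$, the bound $\Gamma\le1$ on $[1,2]$ gives

$$\mathbb Ee^{\lambda G_{j,k}}=e^{-\lambda\gamma}\,\Gamma(1-\lambda)\le\frac{\Gamma(2-\lambda)}{1-\lambda}\le\frac1{1-\lambda}.$$

Each $Z(U)$ is a sum of $w$ independent Gumbel variables. Hence

$$e^{\lambda W}\le\mathbb E\max_Ue^{\lambda Z(U)}\le N(1-\lambda)^{-w}.$$

Take $\lambda=1/(1+\varepsilon)$ to obtain the stated bound. With $\varepsilon=1$, inequality (1) gives $W\le4\ln N$.

*Estimation.* There are $n+w\le2n$ Gumbel variables, each of variance $\pi^2/6$. Since $|\max_UZ(U)|\le\sum_{j,k}|G_{j,k}|$, the maximum has variance at most $7n^2$. Also $W\ge\ln N\ge\ln2$.

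By Chebyshev's inequality, the average of $M$ independent maxima differs from $W$ by more than $W/2$ with probability at most $60n^2/M$. Take $M=\lceil60n^2/\delta\rceil$, and let $\hat W$ be the larger of this average and $\ln2$. ∎

**Proof for Theorem 4.4.**

*Step 1: weighted binary search.* Assign position $k$ the point $z_k=\sum_{i<k}\hat q_i+\hat q_k/2$. Let $k^*$ be the true position. Repeatedly bisect $[0,1)$, keeping the half that contains $z_{k^*}$, until only one of the points remains.

Each bisection either needs no query or asks whether $k^*\ge i$ for some $1\le i\le|C_j|$. The answer is the label of the $i$-th largest element of $C_j$. Every other point is farther than $\hat q_{k^*}/2$ from $z_{k^*}$. The search therefore finds $k^*$ within

$$\lceil\log_2(2/\hat q_{k^*})\rceil\le\log_2(1/\hat q_{k^*})+2$$

bisections. Because $\hat q_k\ge1/(2m_j)$ and $\sum_jm_j\le2n$, the claims about correctness and running time follow.

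*Step 2: estimated weights.* Condition on the history before stage $j$, and write $q=q^{(j)}$. If $q_k\le1/m_j$, then $\hat q_k\ge q_k/2$. Otherwise, the multiplicative Chernoff bound gives

$$\mathbb P(\bar q_k<q_k/2)\le\exp\big(-m_jq_k\ln(2n/\delta)\big)\le\frac\delta{2n}.$$

By a union bound, with probability at least $1-\delta$ we have $\hat q_k\ge q^{(j)}_k/4$ for every stage and every position.

*Step 3: total cost.* Let $U$ be the upset finally identified. Inequality (2) holds for every upset, so it applies even when the answers are adaptive. On the event of Step 2,

$$Q\le\sum_{j=1}^w\Big(\log_2\frac1{q^{(j)}_{k_j(U)}}+4\Big)\le\frac W{\ln2}+4w.$$

Lemma 4.3 gives the stated bound. Taking $\varepsilon=1$ gives $Q\le2\log_2N+6w\le8\log_2N$. Taking $\varepsilon=w/\log_2N$ gives the last claim. ∎

**Proof for Theorem 5.1.**

Given the history, let $p_t(\theta)$ be the probability that a fresh leader for $L^\theta_{t-1}$ contains $x_t$. Put $\mu_t=\int_0^1p_t(\theta)\,d\theta$. The prediction averages $t^4$ independent $[0,1]$-valued variables with mean $\mu_t$, so

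$$\sum_t\mathbb E|\hat y_t-\mu_t|\le\sum_t\frac1{2t^2}<1. \tag{3}$$

We now bound the loss of $\mu_t$ on an arbitrary realized sequence. Let $r_t(\theta)=|p_t(\theta)-\mathbb 1\{y_t>\theta\}|$, which is the probability that the leader mislabels $x_t$ at threshold $\theta$. Then

$$|\mu_t-y_t|\le\int_0^1r_t(\theta)\,d\theta.$$

The cost added in round $t$ depends only on the position on the chain containing $x_t$. By Lemma 4.2,

$$\Phi(L_t^\theta)-\Phi(L_{t-1}^\theta)\le\ln\big(1-r_t(\theta)+r_t(\theta)e^{-\eta}\big). \tag{4}$$

For every isotonic $f$, the set $\{f>\theta\}$ is an upset. Since $Z$ has mean zero, $\Phi(L_T^\theta)\ge-L_T^\theta(\{f>\theta\})$.

For part 1, the right side of (4) is at most $-r_t(\theta)$, and $\Phi(L^\theta_T)\ge0$. Hence $\sum_tr_t(\theta)\le W\le4\ln N$. Integrate over $\theta$ and add (3). Squared loss is at most absolute loss on $[0,1]$.

For part 2, Hoeffding's lemma bounds the right side of (4) by $-\eta r_t(\theta)+\eta^2/8$. Sum over $t$ and integrate over $\theta$, using $\int_0^1|\mathbb 1\{a>\theta\}-\mathbb 1\{b>\theta\}|\,d\theta=|a-b|$ for $a,b\in[0,1]$. We obtain

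$$\sum_t|\mu_t-y_t|\le\sum_t|f(x_t)-y_t|+\frac W\eta+\frac{\eta T}8.$$

If $\hat W\in[W/2,2W]$, the last two terms total at most $\frac34\sqrt{TW}\le\frac32\sqrt{T\ln N}$. The estimate fails with probability at most $1/T$, which adds at most $1$ to the expected regret. Adding (3) completes the proof. ∎

The proof for Theorem 5.2 needs two more lemmas. The first shows that near ties are rare at any element whose label under the leader is nearly certain.

**Lemma A.1.** *For a finite-valued cost $L$ and an element $x$, let*

$$\Delta_x=\max_{U\ni x}\{Z(U)-L(U)\}-\max_{U\not\ni x}\{Z(U)-L(U)\}.$$

*Then, for all $s\ge0$,*

$$\mathbb P(|\Delta_x|\le s)\le2se^s\min\{\mathbb P(x\in U_L),\ \mathbb P(x\notin U_L)\}.$$

*Proof.* Condition on all chains except the one containing $x$. The two maxima use disjoint sets of positions on that chain, so they are independent shifted Gumbel variables. Thus $\Delta_x$ has conditional distribution function $\sigma(u-b)$ for some $b$.

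We have $\sigma'=\sigma(1-\sigma)$, and both $\ln\sigma$ and $\ln(1-\sigma)$ are 1-Lipschitz. On $[-s,s]$, the conditional density is therefore at most $e^s\min\{\sigma(-b),1-\sigma(-b)\}$. Integrate and take expectations, noting that $\mathbb E\sigma(-b)=\mathbb P(x\notin U_L)$. ∎

**Remark A.2 (Finite precision).** The same argument shows that $\Delta_x$ has density at most $1/4$. This remains true under hard constraints, for each element they leave undetermined. If two or more upsets are feasible, the gap between the best two scores is the minimum of $|\Delta_x|$ over those elements. So an error of at most $\tau$ in every score changes the leader with probability at most $n\tau$. Polynomially many bits make this negligible over an entire run.

The second lemma extends the central element theorem, with a weaker constant, to all distributions of high entropy. We write $\operatorname{Ent}$ for Shannon entropy in nats.

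**Lemma A.3.** *Let $U$ be a random upset of a nonempty finite order $P$ with $\operatorname{Ent}(U)\ge\frac12\ln N(P)$. Then some $x$ satisfies $\frac1{32}<\mathbb P(x\in U)<\frac{31}{32}$.*

*Proof.* Put $\alpha=1/32$, and let $h$ be the binary entropy in bits, so that $h(\alpha)+\alpha<0.24$. We first prove the following claim. If a random upset $X$ of a finite order $R$ contains each element with probability at most $\alpha$, then

$$\operatorname{Ent}(X)\le0.24\ln N(R). \tag{5}$$

Let $A=\{a_1,\dots,a_r\}$ be the set of maximal elements of $R$, and let $A_i=\{a_1,\dots,a_i\}$. For $S\subseteq A$, let $\varphi(S)$ be the logarithm of the number of upsets whose intersection with $A$ is contained in $S$.

The function $\varphi$ is nondecreasing, and $\varphi(A)=\ln N(R)$. Every nonempty upset meets $A$, so $\varphi(\emptyset)=0$. Daykin's inequality gives

$$\varphi(S)+\varphi(S')\le\varphi(S\cup S')+\varphi(S\cap S').$$

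Apply this to $S\cap A_i$ and $A_{i-1}$ for each $a_i\in S$, and sum. The result is

$$\varphi(S)\le\sum_{i:\,a_i\in S}\big(\varphi(A_i)-\varphi(A_{i-1})\big).$$

Consequently $\mathbb E\varphi(X\cap A)\le\alpha\ln N(R)$. Since $A$ is an antichain, (1) gives

$$\operatorname{Ent}(X\cap A)\le r\,h(\alpha)\ln2\le h(\alpha)\ln N(R).$$

Finally, $\operatorname{Ent}(X)\le\operatorname{Ent}(X\cap A)+\mathbb E\varphi(X\cap A)$ by the chain rule. This proves (5).

Now suppose the lemma fails. Partition $P$ into $R_0$, where $\mathbb P(x\in U)\le\alpha$, and $R_1$, where $\mathbb P(x\in U)\ge1-\alpha$. Then $U\cap R_0$ is an upset of $R_0$, and $R_1\setminus U$ is an upset of $R_1$ with its order reversed. These two sets determine $U$, and (5) applies to each. Both orders have at most $N(P)$ upsets. Hence $\operatorname{Ent}(U)\le0.48\ln N(P)$, a contradiction. ∎

**Proof for Theorem 5.2.**

**Outline**: Steps 1 and 2 prove the upper bound. Steps 3 and 4 prove the lower bound.

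*Step 1: one round.* Fix $K$, a realized sequence and a round $t$. Put $\eta=1/200$, $\ell(k)=(k/K-y_t)^2$ and $a=2\eta/K$. Then $\eta|\ell(k)-\ell(k')|\le a|k-k'|$ for $k,k'\in\{0,\dots,K\}$. Define

$$M_k=\max_{f\in\mathcal F_K:\,f(x_t)=k}\{Z(f)-L_{t-1}(f)\}.$$

Let $\kappa$ maximize $M_k$, let $\kappa'$ maximize $M_k-\eta\ell(k)$, and put $D=|\kappa-\kappa'|$. Then

$$\Phi(L_t)-\Phi(L_{t-1})=-\eta\,\mathbb E\ell(\kappa)+\mathbb EJ,\qquad J:=M_{\kappa'}-M_\kappa+\eta\ell(\kappa)-\eta\ell(\kappa'). \tag{6}$$

The two maximizing properties give $0\le J\le aD$ and $0\le M_\kappa-M_{\kappa'}\le aD$.

For $1\le i\le K$, let $\Delta_i=\max_{k\ge i}M_k-\max_{k<i}M_k$. This is the quantity in Lemma A.1 for the element $(x_t,i)$ of $P_K$. Exactly $D$ indices satisfy $\min(\kappa,\kappa')<i\le\max(\kappa,\kappa')$. For each of them, one maximum in $\Delta_i$ equals $M_\kappa$ and the other is at least $M_{\kappa'}$. Hence $|\Delta_i|\le aD$.

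Let $k_0$ be an integer nearest to $\mathbb E\kappa$. Set $d_i=i-k_0$ for $i>k_0$, and $d_i=k_0-i+1$ for $i\le k_0$. Each $d_i$ lies in $\{1,\dots,K\}$, and each value occurs at most twice. At least $D/2$ of the $D$ indices above therefore have $d_i\ge D/4$. It follows that

$$J\le aD\le2a\sum_{i=1}^K\mathbb 1\{|\Delta_i|\le4ad_i\}.$$

Since $4ad_i\le8\eta$, Lemma A.1 gives

$$\mathbb EJ\le16a^2e^{8\eta}\Big(\sum_{i>k_0}d_i\,\mathbb P(\kappa\ge i)+\sum_{i\le k_0}d_i\,\mathbb P(\kappa<i)\Big).$$

The bracket equals $\mathbb E\big[1+2+\dots+|\kappa-k_0|\big]$, which is at most $\mathbb E(\kappa-k_0)^2$. Because $\kappa$ is an integer, $|k_0-\mathbb E\kappa|\le|\kappa-\mathbb E\kappa|$ always holds. So $\mathbb E(\kappa-k_0)^2\le2\operatorname{Var}\kappa$, and

$$\mathbb EJ\le128\,\eta^2e^{8\eta}\,\frac{\operatorname{Var}\kappa}{K^2}\le\eta\,\frac{\operatorname{Var}\kappa}{K^2}.$$

With $\mu_t=\mathbb E\kappa/K$, we have $\mathbb E\ell(\kappa)=(\mu_t-y_t)^2+\operatorname{Var}\kappa/K^2$. Substituting into (6) yields

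$$\Phi(L_t)-\Phi(L_{t-1})\le-\eta(\mu_t-y_t)^2.$$

*Step 2: all rounds.* Sum the last inequality and use $\Phi(L_T)\ge-\min_fL_T(f)$. This gives

$$\sum_t(\mu_t-y_t)^2\le\min_{f\in\mathcal F_K}\sum_t\big(f(x_t)/K-y_t\big)^2+200W_K.$$

We bound the discretization error as Kotłowski et al. (2016) do. Let $f^*$ be a best isotonic function with values in $[0,1]$. On each of its level sets, the residuals $y_t-f^*(x_t)$ sum to zero. For a level in $(0,1)$, this holds because the level can be moved slightly in either direction. For a level in $\{0,1\}$, one-sided optimality forces all its labels to equal that level.

Rounding $f^*$ to the nearest multiple of $1/K$ preserves monotonicity and shifts each level set by a constant. The cross terms therefore vanish, and rounding adds at most $T/(4K^2)$ to the loss. The bound (3) applies here too, so sampling adds at most $2$. For fixed $K$, the expected regret is at most

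$$200W_K+\frac T{4K^2}+2.$$

With probability at least $1-1/T$, all the estimates $\hat W_K$ are within a factor of two. The selected value $\hat K$ then satisfies

$$W_{\hat K}+\frac T{\hat K^2}\le16\min_{K\le\lceil\sqrt T\rceil}\Big(\ln N_K+\frac T{K^2}\Big)\le16\min_{K\ge1}\Big(\ln N_K+\frac T{K^2}\Big)+16.$$

The first inequality uses $W_K\le4\ln N_K$, and the second uses that $N_K$ is nondecreasing. Regret never exceeds $T$, so failed estimates add at most $1$ in expectation. Since $\rho_T(P)\ge\ln2$, the additive constants can be absorbed, and the upper bound follows.

*Step 3: a lower bound for each $K$.* Draw $f$ uniformly from $\mathcal F_K$ and put $g=\frac14+\frac f{2K}$. In round $t$, choose $x_t$ to maximize the posterior variance of $g(x)$ given the earlier labels. Draw $y_t$ from the Bernoulli distribution with mean $g(x_t)$.

Let $V_t$ be the expectation of this largest variance, and let $S=\sum_tV_t$. Comparing with $g$ shows that every learner has expected regret at least

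$$\sum_t\mathbb E\big(\hat y_t-g(x_t)\big)^2\ge S.$$

For $u,v\in[\frac14,\frac34]$, the Kullback–Leibler divergence between Bernoulli distributions with means $u$ and $v$ is at most $\frac{(u-v)^2}{v(1-v)}\le\frac{16}3(u-v)^2$. The conditional mutual information therefore satisfies $I(f;y_t\mid y_1,\dots,y_{t-1})\le\frac{16}3V_t$. By the chain rule, in every round the expected gap between $\ln N_K$ and the posterior entropy is at most $16S/3$. This gap is always nonnegative.

Suppose $S\le\frac3{64}\ln N_K$. By Markov's inequality, in every round the posterior entropy is at least $\frac12\ln N_K$ with probability at least $\frac12$. On this event, apply Lemma A.3 to $P_K$. It gives $x$ and $k$ such that the posterior probability $p$ of $f(x)\ge k$ lies between $1/32$ and $31/32$.

Two independent posterior draws of $f(x)$ then differ by at least $1$ with probability at least $2p(1-p)$. So the posterior variance of $f(x)$ is at least $p(1-p)\ge1/34$. Hence

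$$V_t\ge\frac12\cdot\frac1{34}\cdot\frac1{4K^2}=\frac1{272K^2}.$$

Whether or not the supposition holds, we conclude that

$$S\ge\frac1{272}\min\Big\{\ln N_K,\ \frac T{K^2}\Big\}. \tag{7}$$

*Step 4: choice of $K$.* If $\ln N_1>T$, then (7) with $K=1$ gives $S\ge T/272\ge\rho_T(P)/272$.

Otherwise, let $K$ be the largest integer with $\ln N_K\le T/K^2$. A function $f\in\mathcal F_{K+1}$ is determined by $\min(f,K)$ and the upset $\{f=K+1\}$. Thus $N_{K+1}\le N_KN_1\le N_K^2$. By the maximality of $K$,

$$\rho_T(P)\le\ln N_{K+1}+\frac T{(K+1)^2}\le2\ln N_{K+1}\le4\ln N_K.$$

Now (7) gives $S\ge\rho_T(P)/1088$. ∎
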